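# A Short Proof of the Functional Central Limit Theorem for Markov Chains Started at a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the functional central limit theorem (FCLT) on which Xie and Zhang base their inference method for constant step size stochastic approximation. The theorem is the multivariate form of a result of Derriennic and Lin. We write the observable as a telescoping series of coboundaries, and control every term by one elementary pathwise inequality. The proof uses no resolvent, fractional operator power, chaining, or ergodic theorem with rates, and it does not construct a limiting martingale. It needs only second moments, and it works unchanged under the weaker Maxwell–Woodroofe condition.

## 1 Introduction

A stochastic approximation (SA) algorithm with constant step size $\eta$ and i.i.d. inputs $(\xi_t)$ has the form
$$\theta_{t+1}=\theta_t-\eta Z(\theta_t,\xi_{t+1}), \tag{1}$$
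so its iterates are a Markov chain. Xie and Zhang [19] build confidence intervals for its stationary mean from a FCLT for chains started at a point. That FCLT, their Theorem 2.1, applies to a centered, square-integrable $f$ such that
$$\Big\|\sum_{k=0}^{n-1}P^kf\Big\|_{L^2_\pi}=O(n^\alpha)\quad\text{for some }0<\alpha<\tfrac12. \tag{2}$$
They deduce it from the scalar theorem of Derriennic and Lin [8], which contains the difficulty.

The proof in [8] has two stages. First, the resolvent method of Maxwell and Woodroofe [13] produces a martingale that approximates the partial sums with a polynomial rate in $L^2$ (see [18] for a streamlined construction of the martingale). Second, the theory of fractional coboundaries [7] turns that rate into an almost sure estimate. Rassoul-Agha and Seppäläinen [17] replace the second stage by a probabilistic argument, but need more than two moments. Cuny and Merlevède [6] weaken (2) to the Maxwell–Woodroofe condition. They use a quantitative martingale approximation, an ergodic theorem with rates, and a maximal inequality from [14]. Related maximal inequalities are proved by dyadic induction [15] or by chaining over dyadic blocks of time [5, Proposition 4.1].

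By contrast, the theorem is easy for a *coboundary* $f=g-Pg$ with $g\in L^2_\pi$ [10; 4, Chapter IV]. It then follows from Birkhoff's theorem and the martingale FCLT. We show that Doob's inequality and a routine passage to the limit are the only further tools needed in general. The idea is to decompose the function rather than the time axis. The difference of two consecutive dyadic Cesàro averages of $f$ is an explicit coboundary, and the maximal inequalities that we prove for these coboundaries can be summed.

The closest earlier arguments are the pathwise inequality in [5] and the reduction to Cesàro averages used by Gordin and Peligrad [11] and by Barrera, Peligrad and Peligrad [1]. Our last step is that reduction. In [1], its hypothesis is verified through Rio's inequality, under assumptions on $\sup_n|\sum_{k<n}P^kf|$ in place of (2). We also borrow three classical devices: the dyadic series of real interpolation [2], the choice of a good point in a window from the proof of the one-dimensional Sobolev inequality, and Lenglart's stopping argument [12]. The limit theorems below are known. Our contribution is the proof by way of Propositions 2.1 and 2.2.

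Section 2 states the theorem and these two propositions, Section 3 returns to SA, and Section 4 concludes. All proofs are in Appendix A. Appendix B states the textbook results we use and proves the classical coboundary case.

## 2 A Dyadic Coboundary Framework

The argument has three steps: bounding the maximal partial sum of one coboundary, summing this bound over a dyadic series, and passing to the limit in the FCLT for coboundaries.

### 2.1 Functional Central Limit Theorem

Consider a Markov chain $(X_n)_{n\ge0}$ on an arbitrary measurable space, with kernel $P$, stationary distribution $\pi$ and natural filtration $(\mathcal F_n)$. Its law is $\mathbb P_x$ when $X_0=x$, and $\mathbb P_\pi=\int\mathbb P_x\,\pi(\mathrm dx)$. We assume that the shift is ergodic under $\mathbb P_\pi$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2_\pi$ norm, and $\pi(h)=\int h\,\mathrm d\pi$. By Jensen's inequality, $\|Pg\|\le\|g\|$. Put
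$$V_n=\sum_{k=0}^{n-1}P^k,\qquad S_n(f)=\sum_{k=0}^{n-1}f(X_k),\qquad S_n^*(f)=\max_{0\le k\le n}|S_k(f)|,$$
and $Y_n^f(t)=n^{-1/2}S_{\lfloor nt\rfloor}(f)$. The symbol $\Rightarrow$ denotes weak convergence in the Skorokhod space $D([0,1],\mathbb R^m)$, and $B$ is a standard Brownian motion in $\mathbb R^m$.

**Theorem 2.1.** *Let $f\in L^2_\pi$ be $\mathbb R^m$-valued with $\pi(f)=0$. Suppose that (2) holds or, more generally, that*
$$\sum_{j\ge0}2^{-j/2}\|V_{2^j}f\|<\infty. \tag{3}$$
*Then the limit $\Sigma_f=\lim_n n^{-1}\mathbb E_\pi[S_n(f)S_n(f)^\top]$ exists. For $\pi$-almost every $x$, under $\mathbb P_x$,*
$$Y_n^f\Rightarrow\Sigma_f^{1/2}B\qquad\text{and}\qquad n^{-1/2}S_n(f)\xrightarrow{d}\mathcal N(0,\Sigma_f).$$

The proof is in Section A.3. Under (2), this is Theorem 2.1 of [19]. Condition (3) is the dyadic form of the Maxwell–Woodroofe condition.

### 2.2 A Maximal Inequality for Coboundaries

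Let $u=g-Pg$ with $g\in L^2_\pi$. Then
$$S_k(u)=M_k+g(X_0)-g(X_k),\qquad M_k=\sum_{i=1}^k\big(g(X_i)-Pg(X_{i-1})\big). \tag{4}$$
With $v=P|g|^2-|Pg|^2\ge0$, both $M_k$ and $|M_k|^2-S_k(v)$ are martingales. Stationarity gives the usual energy bound
$$\pi(v)=\|g\|^2-\|Pg\|^2=\langle u,\,g+Pg\rangle\le2\|u\|\,\|g\|. \tag{5}$$

We say that a nonnegative $h\in L^1_\pi$ *dominates* a function $u$ if, for $\pi$-almost every $x$,
$$\mathbb E_x\big[S_\tau^*(u)^2\big]\le\mathbb E_x\big[S_\tau(h)\big]\quad\text{for all bounded stopping times }\tau.$$

**Proposition 2.1.** *For every integer $r\ge1$, the coboundary $u=g-Pg$ is dominated by*
$$h=12\big(r|u|^2+r^{-1}|g|^2+4v\big).$$

The proof is in Section A.1. What matters is the factor $r^{-1}$. We gain it by moving each endpoint in (4), by at most $r$ steps, to a time at which $|g|$ is small.

### 2.3 Dyadic Decomposition

Let $f_j=2^{-j}V_{2^j}f$, so that $f_0=f$. By (3), we can fix numbers $c_j>0$ with
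$$2^{j/2}\|f_j\|\le c_j\qquad\text{and}\qquad\delta_J:=\sum_{j\ge J}c_j<\infty.$$
Under (2), one can take $c_j=C\,2^{-(1/2-\alpha)j}$.

Let $r=2^j$. Since $V_{2r}=(I+P^r)V_r$ and $I-P^r=(I-P)V_r$, we have
$$u_j:=f_j-f_{j+1}=\tfrac12(I-P^r)f_j=(I-P)g_j,\qquad g_j:=\tfrac12V_rf_j. \tag{6}$$
Thus $f-f_J=(I-P)\sum_{j<J}g_j$ is a coboundary. The next result, proved in Section A.2, shows that the remainder $f_J$ is negligible for large $J$.

**Proposition 2.2.** *Under (3), for every $J\ge0$ and $n\ge1$,*
$$\mathbb E_\pi\big[S_n^*(f_J)^2\big]\le64\,\delta_J^2\,n. \tag{7}$$
*Moreover, for $\pi$-almost every $x$, every $J\ge0$ and every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P_x\big(S_n^*(f_J)\ge\varepsilon\sqrt n\big)\le64\,\delta_J^2/\varepsilon^2. \tag{8}$$

## 3 Case Studies

This section is not needed for Theorem 2.1. It recovers the three FCLTs for SA in [19], using the standard coupling of iterated random functions [9]. Write (1) as $\theta_{t+1}=F(\theta_t,\xi_{t+1})$ on $\mathbb R^d$.

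**Assumption 3.1** (Mean-square contraction). *We have $\mathbb E|F(0,\xi)|^2<\infty$. There are a norm $|\cdot|_\circ$ and a constant $\rho\in[0,1)$ such that, for all $x,y$,*
$$\mathbb E|F(x,\xi)-F(y,\xi)|_\circ^2\le\rho^2|x-y|_\circ^2.$$

**Corollary 3.1.** *Under Assumption 3.1, the iterates have a unique stationary distribution $\pi$, and $\pi$ has a finite second moment. For $f(\theta)=\theta-\mathbb E_\pi\theta$, we have $Y_n^f\Rightarrow\Sigma_f^{1/2}B$ under every initial distribution.*

The proof is in Section A.4. For small $\eta$, the assumption holds in each example of [19].

**Linear SA.** Here $Z(\theta,\xi_t)=A_t\theta-b_t$ has square-integrable coefficients, and $-A=-\mathbb EA_t$ is Hurwitz. Let $Q\succ0$ solve $A^\top Q+QA=I$, and set $|z|_\circ^2=z^\top Qz$. Then $\mathbb E|(I-\eta A_t)z|_\circ^2\le|z|_\circ^2-(\eta-C\eta^2)|z|^2$ for a constant $C$.

**Stochastic gradient descent.** The objective is $\mu$-strongly convex. The stochastic gradients are unbiased, $L$-Lipschitz, and square-integrable at the minimizer. Expanding the Euclidean square gives $\rho^2=1-2\eta\mu+\eta^2L^2$.

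**Q-learning.** The rewards are bounded and the discount factor is $\gamma<1$. Each synchronous update contracts the maximum norm with $\rho=1-\eta(1-\gamma)$.

## 4 Conclusion

We have reduced the FCLT for Markov chains started at a point to the coboundary case, using the identity (6) and one pathwise inequality. The case $J=0$ of (7) also gives a maximal inequality of Peligrad–Utev type [15], without induction.

The argument has a limited aim. The proofs in [8, 6] additionally estimate the distance from the partial sums to a single martingale. Those estimates are not part of Theorem 2.1, and we have not reproved them. Nor have we revisited the bias bounds of [19].

## References

[1] D. Barrera, C. Peligrad and M. Peligrad. On the functional CLT for stationary Markov chains started at a point. *Stochastic Process. Appl.* 126, 2016.

[2] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.

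[3] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[4] A. N. Borodin and I. A. Ibragimov. Limit theorems for functionals of random walks. *Proc. Steklov Inst. Math.* 195, 1995.

[5] C. Cuny. Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* 45:1578–1611, 2017.

[6] C. Cuny and F. Merlevède. On martingale approximations and the quenched weak invariance principle. *Ann. Probab.* 42:760–793, 2014.

[7] Y. Derriennic and M. Lin. Fractional Poisson equations and ergodic theorems for fractional coboundaries. *Israel J. Math.* 123:93–130, 2001.

[8] Y. Derriennic and M. Lin. The central limit theorem for Markov chains started at a point. *Probab. Theory Related Fields* 125:73–76, 2003.

[9] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Rev.* 41:45–76, 1999.

[10] M. I. Gordin and B. A. Lifšic. The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19:392–394, 1978.

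[11] M. Gordin and M. Peligrad. On the functional central limit theorem via martingale approximation. *Bernoulli* 17:424–440, 2011.

[12] E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13:171–179, 1977.

[13] M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28:713–724, 2000.

[14] F. Merlevède and M. Peligrad. Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples. *Ann. Probab.* 41, 2013.

[15] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33:798–815, 2005.

[16] F. Rassoul-Agha and T. Seppäläinen. An almost sure invariance principle for random walks in a space-time random environment. *Probab. Theory Related Fields* 133, 2005. arXiv:math/0411602.

[17] F. Rassoul-Agha and T. Seppäläinen. An almost sure invariance principle for additive functionals of Markov chains. *Statist. Probab. Lett.* 78, 2008. arXiv:math/0411603.

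[18] B. Tóth. Comment on a theorem of M. Maxwell and M. Woodroofe. *Electron. Commun. Probab.* 18(13):1–4, 2013.

[19] C. Xie and Z. Zhang. A statistical online inference approach in averaged stochastic approximation. *Advances in Neural Information Processing Systems* 35, 2022.

## A Deferred Proofs

We first dispose of null sets. Since $\mathbb P_\pi=\int\mathbb P_x\,\pi(\mathrm dx)$, a $\mathbb P_\pi$-almost sure event is $\mathbb P_x$-almost sure for $\pi$-almost every $x$. Likewise, a $\mathbb P_\pi$-integrable variable is $\mathbb P_x$-integrable for $\pi$-almost every $x$. We use these facts only countably often, so we discard a single $\pi$-null set of starting points. For every remaining $x$:

- the $\pi$-almost everywhere relations that we use hold $\mathbb P_x$-almost surely at every $X_k$;
- the ergodic averages that we use converge $\mathbb P_x$-almost surely;
- for each $g$ that we use, $M$ in (4) is a square-integrable $\mathbb P_x$-martingale.

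### A.1 Proof of Proposition 2.1

We claim that, along the path and for every $n$,
$$S_n^*(u)\le2\sqrt{r\,S_n(|u|^2)}+2\sqrt{r^{-1}S_n(|g|^2)}+2\max_{k\le n}|M_k|. \tag{9}$$
By Cauchy–Schwarz, a sum of at most $r$ of the terms $u(X_0),\dots,u(X_{n-1})$ has norm at most $\sqrt{rS_n(|u|^2)}$. This bounds $|S_k(u)|$ when $k\le r\wedge n$.

Now let $r<k\le n$. Choose $a\in\{0,\dots,r-1\}$ and $b\in\{k-r,\dots,k-1\}$ to minimize $|g(X_i)|$ over their respective windows. A minimum is at most an average, so $|g(X_a)|^2$ and $|g(X_b)|^2$ are both at most $r^{-1}S_n(|g|^2)$. Whatever the order of $a$ and $b$, (4) gives
$$S_k(u)=\big[S_a(u)+S_k(u)-S_b(u)\big]+\big[g(X_a)-g(X_b)\big]+\big[M_b-M_a\big].$$
Each of $S_a(u)$ and $S_k(u)-S_b(u)$ has at most $r$ terms. The three brackets are therefore bounded by the three terms of (9), which proves the claim.

Take $n=\tau$ in (9) and square:
$$S_\tau^*(u)^2\le12\Big(rS_\tau(|u|^2)+r^{-1}S_\tau(|g|^2)+\max_{k\le\tau}|M_k|^2\Big).$$
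Doob's inequality and optional stopping give
$$\mathbb E_x\max_{k\le\tau}|M_k|^2\le4\,\mathbb E_x|M_\tau|^2=4\,\mathbb E_xS_\tau(v).$$
Taking expectations in the previous display finishes the proof. ∎

### A.2 Proof of Proposition 2.2

With $r=2^j$, (6) gives $\|u_j\|\le c_j/\sqrt r$ and $\|g_j\|\le c_j\sqrt r/2$. Apply Proposition 2.1 with this $r$. By (5), it shows that $u_j$ is dominated by a function $h_j$ with
$$\pi(h_j)\le12\big(1+\tfrac14+4\big)c_j^2=63\,c_j^2.$$

Since $\sum_j\|f_j\|^2<\infty$, we have $f_j\to0$ almost everywhere. Hence $f_J=\sum_{j\ge J}u_j$ almost everywhere, and Cauchy–Schwarz gives
$$S_\tau^*(f_J)^2\le\Big(\sum_{j\ge J}S_\tau^*(u_j)\Big)^2\le\delta_J\sum_{j\ge J}\frac{S_\tau^*(u_j)^2}{c_j}.$$
By monotone convergence, $f_J$ is dominated by
$$H=\delta_J\sum_{j\ge J}\frac{h_j}{c_j},\qquad\text{and}\qquad\pi(H)\le63\,\delta_J^2.$$
Taking $\tau=n$ and integrating over $x$ proves (7).

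For (8), take
$$\tau=n\wedge\inf\{k\ge0:S_{k+1}(H)>64\,\delta_J^2n\}.$$
This is a stopping time because $S_{k+1}(H)$ is $\mathcal F_k$-measurable. We have $S_\tau(H)\le64\delta_J^2n$, and $\tau=n$ unless $S_n(H)>64\delta_J^2n$. Markov's inequality applied to $S_\tau^*(f_J)^2$ now yields
$$\mathbb P_x\big(S_n^*(f_J)\ge\varepsilon\sqrt n\big)\le\frac{64\,\delta_J^2}{\varepsilon^2}+\mathbb P_x\big(S_n(H)>64\,\delta_J^2n\big).$$
The last term tends to $0$ by Birkhoff's theorem, since $\pi(H)<64\delta_J^2$. ∎

### A.3 Proof of Theorem 2.1

By (6), $f-f_J$ is a coboundary, so Lemma B.1 below applies to it. Let $\Sigma_J$ be its limiting covariance matrix.

For a unit vector $w$, put $\sigma_n(w)=\big(n^{-1}\mathbb E_\pi[(w^\top S_n(f))^2]\big)^{1/2}$. The triangle inequality in $L^2(\mathbb P_\pi)$ and (7) give
$$\limsup_{n\to\infty}\big|\sigma_n(w)-(w^\top\Sigma_Jw)^{1/2}\big|\le8\delta_J.$$
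Since $\delta_J\to0$, the sequence $\sigma_n(w)$ is Cauchy, and $(w^\top\Sigma_Jw)^{1/2}$ tends to the same limit. By polarization, $\Sigma_f$ exists and $\Sigma_J\to\Sigma_f$.

Fix $x$ outside the discarded null set. Under $\mathbb P_x$,
$$Y_n^{f-f_J}\Rightarrow\Sigma_J^{1/2}B\quad(n\to\infty),\qquad\text{and}\qquad\Sigma_J^{1/2}B\Rightarrow\Sigma_f^{1/2}B\quad(J\to\infty).$$
The uniform distance between $Y_n^f$ and $Y_n^{f-f_J}$ equals $n^{-1/2}S_n^*(f_J)$. Therefore (8) and the approximation theorem stated in Appendix B give $Y_n^f\Rightarrow\Sigma_f^{1/2}B$. Evaluating at $t=1$ gives the central limit theorem. ∎

### A.4 Proof of Corollary 3.1

Drive two copies of the recursion by the same inputs. Assumption 3.1 shows that $\nu\mapsto\nu P$ is a strict contraction of the complete $2$-Wasserstein space over $(\mathbb R^d,|\cdot|_\circ)$. Let $\pi$ be its fixed point. The copies started at $x$ and $y$ satisfy
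$$\mathbb E|\theta_k^x-\theta_k^y|_\circ\le\rho^k|x-y|_\circ. \tag{10}$$
Hence $P^k\varphi\to\pi(\varphi)$ pointwise for every bounded Lipschitz $\varphi$. So $\pi$ is the only stationary distribution, and is therefore ergodic.

By (10), $|P^kf(x)|_\circ\le\rho^k\int|x-y|_\circ\,\pi(\mathrm dy)$. Thus $\sup_n\|V_nf\|<\infty$, and Theorem 2.1 gives the FCLT from some starting point $y$. (In fact $f$ is a coboundary here, so Lemma B.1 already suffices.)

For any $x$, (10) also gives $\sum_k|\theta_k^x-\theta_k^y|<\infty$ almost surely. The FCLT therefore holds from $x$ with the same limit. Integrating over $x$ covers every initial distribution. ∎

## B Auxiliary Lemmas

The proof of Theorem 2.1 quotes the following four textbook results.

* **Birkhoff's theorem.** If $h\in L^1_\pi$, then $S_n(h)/n\to\pi(h)$ $\mathbb P_\pi$-almost surely.

* **Doob's inequality.** If $M$ is a square-integrable martingale in $\mathbb R^m$ and $\tau$ is a bounded stopping time, then $\mathbb E\max_{k\le\tau}|M_k|^2\le4\,\mathbb E|M_\tau|^2$.

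* **Martingale FCLT** (see [16, Theorem 3] for this vector form). Let $M_n=D_1+\dots+D_n$ be a square-integrable martingale in $\mathbb R^m$ with $M_0=0$, and let $\Sigma$ be a deterministic positive semidefinite matrix. Suppose that, for all $t\in[0,1]$ and $\varepsilon>0$, in probability,
$$\frac1n\sum_{k\le nt}\mathbb E[D_kD_k^\top\mid\mathcal F_{k-1}]\to t\Sigma,\qquad\frac1n\sum_{k\le n}\mathbb E\big[|D_k|^2\mathbf 1_{\{|D_k|\ge\varepsilon\sqrt n\}}\mid\mathcal F_{k-1}\big]\to0.$$
Then $n^{-1/2}M_{\lfloor n\cdot\rfloor}\Rightarrow\Sigma^{1/2}B$.

* **Approximation theorem** [3, Theorem 3.2]. Suppose that $Y_{n,J}\Rightarrow W_J$ as $n\to\infty$ for each $J$, and that $W_J\Rightarrow W$. If $\lim_J\limsup_n\mathbb P(\sup_t|Y_n(t)-Y_{n,J}(t)|\ge\varepsilon)=0$ for every $\varepsilon>0$, then $Y_n\Rightarrow W$.

The coboundary case is classical [10, 4]. We include its proof for completeness.

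**Lemma B.1.** *The conclusions of Theorem 2.1 hold for $u=g-Pg$ with $g\in L^2_\pi$.*

*Proof.* Take $M$ from (4), and put $\Sigma=\mathbb E_\pi[M_1M_1^\top]$. We have $\mathbb E_\pi[M_nM_n^\top]=n\Sigma$ and $\mathbb E_\pi|S_n(u)-M_n|^2\le4\|g\|^2$. Hence $n^{-1}\mathbb E_\pi[S_n(u)S_n(u)^\top]\to\Sigma$.

Define the $\pi$-integrable functions
$$\Gamma(y)=\mathbb E_y[M_1M_1^\top],\qquad L_K(y)=\mathbb E_y\big[|M_1|^2\mathbf 1_{\{|M_1|\ge K\}}\big].$$
By the Markov property, the two expressions in the martingale FCLT equal $n^{-1}S_{\lfloor nt\rfloor}(\Gamma)$ and $n^{-1}S_n(L_{\varepsilon\sqrt n})$. By Birkhoff's theorem, $\mathbb P_x$-almost surely, the first tends to $t\Sigma$ and the second has upper limit at most $\inf_{K\in\mathbb N}\pi(L_K)=0$. Thus $n^{-1/2}M_{\lfloor n\cdot\rfloor}\Rightarrow\Sigma^{1/2}B$ under $\mathbb P_x$.

Finally, $S_n(|g|^2)/n$ converges $\mathbb P_x$-almost surely to a finite limit, so $|g(X_n)|^2/n\to0$. It follows that $\max_{k\le n}|g(X_k)|=o(\sqrt n)$, and (4) transfers the convergence to $Y_n^u$. ∎
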